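# On the Expressive Power of Randomly Sampled Higher-Order Graph Transformers: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An order-$k$ graph transformer has one token for each $k$-tuple of nodes, and the simplest way to make it cheaper is to keep a random subset of the tokens. Zhou, Yu and Wang (2024) asked what can be guaranteed for such a model. We answer this question for independent uniform sampling and every order $k\ge 4$. Suppose that each tuple of an $n$-node graph is kept with probability $c/n$. We prove that expressive power has a sharp threshold at $c=1/(k-2)$, where it jumps over the entire Weisfeiler–Leman (WL) hierarchy. Above the threshold, $O(\log n)$ layers of neighbor attention identify every graph with high probability, without indices or random features. Below it, there is a classification task solved by two rounds of $1$-WL on which no sampled transformer does asymptotically better than guessing. The lower bound allows any depth and width, global attention, and $n^{1-\varepsilon}$ independent samples.

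## 1 INTRODUCTION

Higher-order graph transformers apply attention to tuples of nodes, and their expressive power is usually measured by the WL hierarchy (Kim et al., 2022; Müller and Morris, 2024; Zhou et al., 2024). Zhou et al. showed that a sparse pattern suffices to reach level $k$. In their *neighbor attention*, a $k$-tuple attends to the tuples that differ from it in one coordinate. This model needs no node indices and is exactly as expressive as $k$-WL. It still has $n^k$ tokens. They therefore proposed sampling the tuples, and left open what expressiveness or approximation guarantees survive (their Section 4.3).

Sampling has two opposite effects. It removes information, and it also removes the symmetry on which the limitations of $k$-WL rest (Cai et al., 1992). For $k\ge4$, a sample of rate $c/n$ contains every pair of nodes polynomially many times, for any $c>0$. The difficulty is that tokens do not carry the names of their nodes. The network must infer from the attention pattern which observations concern the same node. We determine the rate at which this becomes possible, and we show that below that rate no other strategy can match $1$-WL.

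**Our Work.** The results are summarized in Table 1.

- In Section 3.1 we show that for $c>1/(k-2)$, sampled neighbor attention identifies every graph. One sample works for all graphs at once. Compared with the full model, a layer has $\Theta(n)$ times fewer tokens and $\Theta(n^2)$ times fewer attention pairs.
- In Section 3.2 we prove the matching lower bound, which is our main technical result. It is information-theoretic and covers all the index-free tuple attention mechanisms of Zhou et al. As a consequence, $1$-WL, $k$-WL and graph isomorphism all have the same sampling threshold.
- In Section 3.3 we add an elementary bound for running a given network on a sample without changing its weights.

**Table 1.** Order-$k$ neighbor attention, $k\ge4$, at sampling rate $c/n$.

| Regime | Tokens | Attention pairs per layer | Guarantee |
|---|---|---|---|
| No sampling (Zhou et al.) | $n^k$ | $kn^{k+1}$ | $=k$-WL |
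| Fixed $c<1/(k-2)$ | $\approx cn^{k-1}$ | $O(n^{k-1})$ | cannot simulate two rounds of $1$-WL |
| Fixed $c>1/(k-2)$ | $\approx cn^{k-1}$ | $O(n^{k-1})$ | identifies every graph |
| $c\to\infty$, weights unchanged | $\approx cn^{k-1}$ | $O(c^2n^{k-1})$ | output error $O(c^{-1/2})$ |

## 2 PRELIMINARIES AND BACKGROUND

Graphs have node set $V=[n]$. The order $k$ is fixed and $n\to\infty$.

**Lines and samples.** An *$i$-line* is a set of $n$ tuples in $V^k$ that agree outside coordinate $i$. Its other $k-1$ coordinates are its *fixed coordinates*. A *slice* is a set $H_{i,u}=\{x\in V^k:x_i=u\}$. A *sample of rate $p$* is a set $S\subseteq V^k$ containing each tuple independently with probability $p$. Its elements are the *tokens*. We write $x\sim_i y$ if $x$ and $y$ lie on the same $i$-line.

**The $k$-WL test on a sample.** The initial color $\chi^0(x)$ is the isomorphism type of $x$, which records the equalities and adjacencies among its nodes. The update is
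$$
\chi^{t+1}(x)=\mathrm{Hash}\Big(\chi^t(x),\ \big(\{\!\{\chi^t(y): y\in S,\ y\sim_i x\}\!\}\big)_{i\in[k]}\Big). \tag{1}
$$
For $S=V^k$ and $k\ge2$, this is $k$-WL. By $1$-WL we mean ordinary color refinement on nodes.

**Definition 2.1 (Sampled neighbor attention).** In each layer, head $i$ of token $x$ attends to the tokens on the $i$-line through $x$ and to one blank key. Residual connections and token-wise MLPs are allowed. The output is obtained by pooling over all tokens.

The blank key lets a softmax head recover the number of tokens on a line, so that it can turn averages into sums. ReLU attention would serve the same purpose. We adopt the conventions of Zhou et al. (2024, Appendix B.1): for each $n$, MLPs can encode multisets injectively, and the readout can be any function of the color histogram. Then $L$ layers can perform $L$ rounds of (1).

For the lower bound we give the network more information.

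**Definition 2.2 (Token graph).** The *token graph* $X(G,S)$ records the following, up to renaming the tokens:

- the isomorphism type of each token;
- the relations $\sim_1,\dots,\sim_k$;
- for each pair $x\sim_i y$, whether $x_i$ and $y_i$ are adjacent in $G$.

Consider any index-free combination of the dense, kernelized, neighbor, adjacency-biased neighbor, local neighbor and virtual tuple attention of Zhou et al. When it is run on $S$ and pooled over tokens, it computes a function of $X(G,S)$. Adding independent random features to the tokens gives a randomized function of $X(G,S)$.

## 3 THEORETICAL ANALYSIS OF SAMPLED TRANSFORMERS

The proofs for this section are in Appendix B.

### 3.1 Above the Threshold

**Theorem 3.1.** *Fix $k\ge4$ and $c>1/(k-2)$, and let $c/n\le p\le1-c/n$. There is a sampled neighbor attention network with $O(\log n)$ layers such that, with probability $1-o(1)$ over a sample $S$ of rate $p$, the following holds. For every graph $G$ on $V$, the network outputs a graph isomorphic to $G$.*

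The readout can put this graph in canonical form. On the good event, the output then depends neither on the sample nor on the order of the nodes. At $p=1$ the same architecture is bounded by $k$-WL, so discarding almost all tokens makes it more expressive.

The constant has a simple origin. Tokens are known to share their first node when a path joins them inside one slice $H_{1,u}$. Such a path reaches a token along one line and can leave along $k-2$ others, each carrying about $c$ further tokens. When $c(k-2)>1$, the slice percolates. We show that the random shape of its large component then supplies a name for $u$, and that (1) can read this name.

### 3.2 Below the Threshold

**Theorem 3.2.** *Fix $k\ge4$, $0<c<1/(k-2)$ and $0<\varepsilon\le1$. For all large $n$ there are a distribution on unlabeled $n$-node graphs $G$ and a balanced binary label of $G$ with the following properties.*

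1. *The label is determined by the color histogram after two rounds of $1$-WL.*
2. *Given the token graphs of at most $n^{1-\varepsilon}$ independent samples of rate $p\le c/n$, no randomized function predicts the label with probability greater than $\frac12+n^{-\varepsilon/5}$.*

Two consequences are worth noting. First, an ensemble of subcritical samples can use $\Theta(n^{k-\varepsilon})$ tokens in total and still fail, while one supercritical sample with $O(n^{k-1})$ tokens succeeds. Second, the attention graph already has a giant component when $c>1/(k-1)$ (Sivakoff, 2014). Between $1/(k-1)$ and $1/(k-2)$, a constant fraction of the tokens can therefore communicate with one another, and the network still cannot match a two-layer message passing network.

Small components inside slices do not by themselves imply Theorem 3.2. The network sees $\Theta(n^{k-1})$ tokens, so it can exploit very weak statistical effects. It also knows that two different lines of the token graph cannot occupy the same position in $V^k$. A constant fraction of all positions is occupied, so these exclusion constraints are not negligible. We resample a window of polylogarithmic size around each observation, and bound the effect of the remaining sample to precision almost $n^{-(k-1)}$ in mean square.

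**Corollary 3.3.** *Let $k\ge4$ and $p=c/n$ with $c>0$ fixed. Let $f$ be any graph invariant that determines the two-round $1$-WL histogram. Examples are the $j$-WL class, for any $j\ge1$, and the isomorphism type. The best worst-case probability with which sampled neighbor attention outputs $f(G)$ tends to $1$ if $c>1/(k-2)$, and to $0$ if $c<1/(k-2)$.*

### 3.3 Approximation Power

The network in Theorem 3.1 depends on $n$ and $p$. A fixed network instead converges to its unsampled version as $pn$ grows.

**Proposition 3.4.** *Fix a softmax neighbor attention network $f$ with locally Lipschitz MLPs, no blank keys, and mean pooling. There is a constant $C$ such that, for all $G$ and all $p\ge1/n$,*
$$\mathbb E\,|f(G,S)-f(G,V^k)|\le C/\sqrt{pn}.$$
*Here $f(G,\emptyset)=0$.*

## 4 CONCLUDING REMARKS

For independent uniform sampling and $k\ge4$, about $n^{k-1}/(k-2)$ tokens are necessary to match $1$-WL, and about that many suffice to identify every graph.

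The results have several limits. Theorem 3.1 concerns expressiveness and does not bound the size of the MLPs or the difficulty of training. Theorem 3.2 does not cover node indices, positional encodings computed from the whole graph, or pooling by node. For $k\le3$, a sample of rate $c/n$ misses a constant fraction of the node pairs, so those orders need a different analysis. The critical window at $c=1/(k-2)$ also remains open.

## A RELATED WORK

**Sparse Higher-Order Models.** Morris et al. (2020, 2022), Müller and Morris (2024) and Zhou et al. (2024) restrict tuples or their interactions by deterministic rules. Morris et al. (2017) estimate a WL feature vector by sampling node sets and exploring their neighborhoods in the unsampled structure. In our setting, discarded tuples are unavailable in every layer.

**Randomness and Expressive Power.** Node identifiers and random node features can make message passing universal (Loukas, 2020; Abboud et al., 2021; see also Sato et al., 2021). Nerem et al. (2026) study random features across graph sizes. Papp et al. (2021) showed that random deletion of nodes can increase expressiveness. Theorem 3.1 follows this line of thought. The difference is that our randomness is attached to tuples, so consistent names for nodes have to be constructed. Theorem 3.2 shows that even unique random names for all tokens do not replace them.

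**Percolation and Reconstruction.** The sampled attention graph is site percolation on a Hamming graph, whose giant component threshold was found by Sivakoff (2014). Our constant is that threshold in dimension $k-1$. We prove the distance and probability estimates that we need directly. Using random neighborhoods as names goes back to Babai et al. (1980) and also underlies shotgun assembly (Mossel and Ross, 2019). The exchange in Lemma B.6 adapts the two-copy argument of disagreement percolation (van den Berg, 1993).

## B PROOFS

### B.1 Notations and Preliminaries

Implicit constants may depend on $k$, $c$ and $\varepsilon$. We write polylog for $(\ln n)^{O(1)}$. Besides standard facts on branching processes and mutual information, we use three inequalities.

- **Janson's inequality** (Janson et al., 2000, Section 2.2). Keep each element of a finite set independently with probability $p$. Let $P,P'$ be independent uniform members of a family of subsets of equal size, and put $\Delta=\mathbb E[p^{-|P\cap P'|}\mathbf 1(P\cap P'\ne\emptyset)]$. The probability that no member is entirely kept is at most $e^{-1/(2\Delta)}$.
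- **The Littlewood–Offord inequality** (Erdős, 1945). A sum of $m$ independent fair bits with positive weights takes any given value with probability $O(m^{-1/2})$.
- **The read-$k$ inequality** (Gavinsky et al., 2015). Suppose $m$ indicators are functions of independent variables, and each variable affects at most $k$ of them. Their sum falls below its mean by $\eta m$ or more with probability at most $e^{-2\eta^2m/k}$.

### B.2 Proof for Section 3.1

Put $d=k-1\ge3$, so that each slice is a copy of $V^d$ and $c(d-1)>1$. In this subsection, distances between tokens are measured inside a given slice, using only lines contained in it.

Let $\mathcal L_r(x)$ be the set of these lines that contain a token within distance $r$ of $x$. Put $L_0=\lceil C_0\ln n\rceil$ for a large constant $C_0$. Call $x$ *wide* in the slice if $|\mathcal L_{L_0}(x)|\ge n^{2/3}$.

**Lemma B.1.** *At rate $c/n$, with probability $1-o(1)$, for all $u,v\in V$ some token $(u,v,\dots)$ is wide in both $H_{1,u}$ and $H_{2,v}$.*

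*Proof.* Fix $u,v$ and reveal $S\cap H_{1,u}\cap H_{2,v}$. Its expected size is $cn^{k-3}\ge cn$, so with probability $1-e^{-\Omega(n)}$ we can choose $\lceil\ln^2n\rceil$ tokens from it. Declare all their nodes *used*.

For each chosen token in turn, grow two trees of lines, breadth first. One starts from its $2$-line and stays in $H_{1,u}$. The other starts from its $1$-line and stays in $H_{2,v}$.

To process a line, examine those of its tuples whose varying coordinate is unused. Keep up to $K_0$ sampled ones, and declare their varying coordinates used. The $d-1$ other lines through each kept token are children of the processed line. Stop a tree once it has $n^{2/3}$ lines. Only $o(n)$ nodes are ever used.

All these lines are distinct, because each child has a newly used fixed coordinate. A tuple has exactly one unused coordinate when it is examined, so it cannot be examined from two different lines. No examined tuple lies in $H_{1,u}\cap H_{2,v}$, because $u$ and $v$ are used from the start.

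Conditionally on the past, each tree therefore dominates, until it is stopped, a branching process with offspring
$$(d-1)\min\{\mathrm{Bin}(n-o(n),c/n),K_0\}.$$
For a large constant $K_0$, the mean exceeds $1$ by a constant. By the second moment method, if $C_0$ is large then the tree reaches $n^{2/3}$ lines within $L_0$ generations with probability bounded below. Each chosen token thus succeeds in both slices with conditional probability bounded below. All attempts fail with probability $e^{-\Omega(\ln^2n)}$. Take a union bound over $u,v$. ∎

To *open* a token $x$, reveal the tuples on the lines of $\mathcal L_0(x)$, then those on $\mathcal L_1(x)$, and so on. Stop at the first $r\le L_0$ with
$$|\mathcal L_r(x)\setminus\mathcal L_{r-1}(x)|\ge\sqrt n,$$
having revealed only the lines of $\mathcal L_{r-1}(x)$. Such an $r$ exists if $x$ is wide, and only $O(\sqrt n\log n)$ lines have then been revealed. Among the new lines choose $m=\lceil n^{1/3}\rceil$ parallel ones, and call them the *exits* of $x$.

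**Lemma B.2.** *There is $L_1=O(\log n)$ such that at rate $c/n$, with probability $1-o(1)$, any two tokens that are wide in the same slice are within distance $L_1$.*

*Proof.* Fix two tuples $x,y$ of a slice, condition on their being sampled, and open both. Assume both openings succeed. If an exit of one is an exit or a revealed line of the other, their distance is at most $2L_0+1$. Assume otherwise. Call a node *old* if it is a fixed coordinate of a revealed line or an exit. There are $o(n)$ old nodes.

*A family of paths.* Fix $1<\lambda<c(d-1)$. Choose $g=\Theta(\log n)$ with $\lambda^g\ge n^d$, and put $R=(6d+2)g$. Consider direction sequences $i_0,\dots,i_R$ such that:

- $i_0$ and $i_R$ are the directions of the exits of $x$ and $y$;
- consecutive entries differ;
- any $g-1$ consecutive entries include all $d$ directions.

The Markov chain that starts at $i_0$ and moves to a uniformly random different direction produces such a sequence with probability $1/d-o(1)$.

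Choose such a sequence and an exit of each of $x$ and $y$. We build a path $z_1,\dots,z_R$ between these exits, in which $z_s$ and $z_{s+1}$ differ in coordinate $i_s$. For each coordinate $i$, place a cut between positions $s$ and $s+1$ whenever $i_s=i$, for $0\le s\le R$. The cuts divide the positions into *runs*. A run before the first cut or after the last cut takes its value from the corresponding exit. The remaining $R+1-d$ runs are *inner*, and receive distinct nodes that are not old. Our family consists of the paths given by all these choices.

Each of $z_2,\dots,z_{R-1}$ lies in at least two inner runs, so it is unrevealed. The tuples $z_1,z_R$ are also unrevealed, since the only lines through them with old fixed coordinates are their exits.

Nonconsecutive tuples $z_s,z_{s'}$, with $s<s'$, differ in at least two coordinates. Indeed, they lie in different runs of $i_s$ and of $i_{s+1}$, which settles the claim unless they lie in the two end runs of a coordinate. In that case they share no inner run, and the claim follows from the preceding paragraph and the distinctness of the exits. Hence all paths are induced.

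*Overlaps.* Fix a path $P'$ and let $P$ be uniform in the family. Suppose they share $q$ tuples, forming $j$ maximal segments of $P$. Each segment is a subpath of $P'$. There are thus at most $(2R^3)^j$ patterns with $j$ segments, where a pattern specifies the positions, lengths and orientations of the segments. A pattern prescribes $q-j$ directions of $P$, which has probability $O((d-1)^{-(q-j)})$. Condition on all the directions.

Suppose first that $P$ has $g$ consecutive unshared tuples. Every shared tuple before this gap starts an inner run, whose value is prescribed. Each segment before the gap prescribes one more item. If it begins at position $1$, this item is the exit. Otherwise it is the run started by the preceding unshared tuple, which continues into the segment because consecutive directions differ.

After the gap, make the same count using the ends of runs. No run crosses the gap, so all counted items are distinct. They take their prescribed values with probability at most $(n-o(n))^{-q}m^{-j}$. Therefore
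$$
(c/n)^{-q}\Pr[\text{pattern}]\le O(1)\,\lambda^{-q}(d/m)^j. \tag{2}
$$

If there is no such gap, count starts of runs throughout. At most $d$ of the counted runs fail to be inner, so (2) holds with an extra factor $n^d$. In this case $R\le q+(j+1)g$, so $q\ge g$ or $j\ge6d$. The extra factor is absorbed by $\lambda^{-q}$ or by $m^{-j/2}$.

In Janson's inequality we therefore have
$$\Delta\le O(1)\sum_{j\ge1}(2R^3d/\sqrt m)^j=n^{-1/6+o(1)}.$$
Some path is sampled, except with probability at most $\exp(-n^{1/7})$. Put $L_1=2L_0+R+1$ and take a union bound over $x$, $y$ and the slice. ∎

The *$i$-signature* $\tau_i(x)$ is the color of $x$ after $L_0+1$ rounds of (1), starting from a constant coloring and omitting direction $i$. It depends only on $S\cap H_{i,x_i}$. By induction on the rounds, it is determined by $\chi^{L_0+1}(x)$.

Call a signature $\alpha$ *rare* if $\Pr[x\in S,\ \tau_i(x)=\alpha]\le n^{-3k}$. By symmetry, this probability does not depend on $x$.

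**Lemma B.3.** *Let $c/n\le p\le1-c/n$. With probability $1-o(1)$, the following hold for every $i$. No rare $i$-signature occurs in two different slices $H_{i,u}$. Every token that is wide in a slice $H_{i,u}$ has a rare $i$-signature.*

*Proof.* Parallel slices are independent. Two given tuples in different ones are both sampled with the same rare signature with probability at most $n^{-3k}$. A union bound gives the first assertion.

For the second, fix $x$ and $\alpha$. Open $x$, and suppose the opening stops at radius $r$ with exits in direction $j$. Put $t=30k$. For each residue $a$ modulo $2t$, let $N_a$ count the walks of length $r$ from $x$ in the slice that end on a $j$-line whose number of tokens is congruent to $a$. A step of a walk chooses a line through the current token and any token on that line. The signature of $x$ determines every $N_a$.

The number of these walks ending on each line is already revealed, and it is positive for every exit. Condition on all tuples outside the exits. The exits are disjoint, and each has at least $n/2$ unrevealed tuples. Their residues are therefore independent.

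Each residue has probability at least a constant $\eta>0$. To see this, assume by symmetry that $p\le1/2$, and condition on all but a block of at least $2t$ trials whose expected sum lies between two positive constants. The sum in this block takes each value $0,\dots,2t-1$ with probability bounded below.

We can thus generate each residue by first choosing a mode. For each $0\le s<t$, mode $s$ has probability $2\eta$ and chooses uniformly from $\{2s,2s+1\}$. One further mode supplies the remaining probability. Except with probability $e^{-\Omega(m)}$, each mode $s$ is chosen by at least $\eta m$ exits.

Condition on the modes and on the outcomes in the further mode. Then $N_0,N_2,\dots,N_{2t-2}$ are independent, and the Littlewood–Offord inequality applies to each. Hence
$$\Pr[x\text{ is wide and }\tau_i(x)=\alpha]=O(m^{-t/2})=O(n^{-5k}).$$
At most $n^{3k}$ signatures are not rare. Sum over these signatures and the $n^k$ tuples. ∎

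**Proof of Theorem 3.1.** We may couple $S$ to contain a sample of rate $c/n$. Apply Lemmas B.1 and B.2 to that smaller sample, and choose a wide token $a_u$ in each $H_{1,u}$ and a wide token $b_v$ in each $H_{2,v}$. For all $u,v$, some token $(u,v,\dots)$ is within distance $L_1$ of $a_u$ and of $b_v$ in the respective slices. Adding tokens preserves this property and preserves wideness. Now apply Lemma B.3 to $S$. None of these events involves $G$.

Run $L_0+L_1+1$ rounds of (1). The color of $x$ determines its isomorphism type. For $i=1,2$, it also determines the set $\mathcal N_i(x)$ of rare $i$-signatures within distance $L_1$ of $x$ in $H_{i,x_i}$.

The readout searches the histogram for signatures $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$ with the following property: for all $s,s'\in[n]$, some token $x$ satisfies
$$
\alpha_s\in\mathcal N_1(x),\qquad \beta_{s'}\in\mathcal N_2(x),\qquad x_1=x_2\iff s=s'.
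$$
It joins $s$ and $s'$ when such a token has $x_1$ adjacent to $x_2$. The signatures of the $a_u$ and $b_v$ show that the search succeeds.

In any solution, $\alpha_s$ occurs in a unique slice $H_{1,u_s}$, and $\beta_s$ occurs in a unique slice $H_{2,v_s}$. The last condition gives $u_s=v_s$, and $u_s\ne u_{s'}$ for $s\ne s'$. So $s\mapsto u_s$ is an isomorphism from the output to $G$. ∎

### B.3 Proof for Section 3.2

A token graph of lower rate can be generated by deleting tokens, so assume $p=c/n$. Put $\delta=\varepsilon/(2k)\le1/8$. We construct graphs that encode $n^{1-o(1)}$ independent bits, and show that a token graph carries at most $n^{\delta k}$ information about those bits. Information is measured in nats.

#### B.3.1 The Hard Graphs

Put $r=\lceil2\log_2n\rceil$ and $t=k+\lceil4k/\delta\rceil$. Choose a linear code $\mathcal D\subseteq\mathbb F_2^r$ of polylog size whose projection onto any $t$ coordinates is surjective. To obtain one, greedily choose $r$ columns of height $\lceil t\log_2r\rceil+1$ so that any $t$ are independent, and take the row space.

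Take disjoint cliques $Q_1,\dots,Q_r$, called *landmarks*, with distinct sizes in $[n^{1-\delta},2n^{1-\delta}]$. Choose the sizes so that the number of remaining nodes is a multiple $N|\mathcal D|$ of $|\mathcal D|$. Then $N=n^{1-o(1)}$. Call the remaining nodes *ordinary*, and write them as $(a,w)\in[N]\times\mathcal D$.

Choose $2N$ vectors $g_{a,0},g_{a,1}$ in distinct cosets of $\mathcal D$. For $\theta\in\{0,1\}^N$, give $(a,w)$ the *row* $g_{a,\theta_a}+w$. In the graph $G_\theta$, an ordinary node is joined to all of $Q_j$ if bit $j$ of its row is $1$. There are no further edges.

A node of $Q_j$ has degree $|Q_j|-1+N|\mathcal D|/2$, while ordinary nodes have degree $o(n)$. So one round of $1$-WL identifies the landmarks, and a second round reveals all rows. The resulting histogram determines $\theta$.

On the other hand, the choice of $\mathcal D$ gives the following property.

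> **(∗)** On any set of at most $t$ landmarks, all bit patterns occur equally often among the rows, for every $\theta$.

From now on $\theta$ is uniform and independent of $S$.

#### B.3.2 Clusters, Queries and Windows

A *slot* is a pair $(x,i)$ with $x\in S$, and it holds the node $x_i$. Link $(x,i)$ to $(y,i)$ when $x\sim_jy$ for some $j\ne i$. Link $(x,i)$ to $(x,j)$ when $x_i=x_j$. The connected components are the *clusters*. All slots of a cluster hold the same node.

The *size* of a cluster is the number of tokens with a slot in it. Two clusters are *adjacent* if they have slots in a common token. Distances now refer to this adjacency. The *clusters of a line* through a token are the clusters of its fixed coordinates.

Order the tokens uniformly at random. Let $A$ record the ordered tokens without their nodes, together with:

- the relations $\sim_i$;
- the equalities within each token;
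- for each slot, which landmark contains its node, if any.

Then $A$ determines the clusters and is independent of $\theta$.

A *query* is a pair $e=(C,j)$, where $C$ is an ordinary cluster and a node of $Q_j$ occurs in a token equal to or collinear with a token of $C$. Its answer $Y_e$ is bit $j$ of the row of the node held by $C$. Order the queries by the first slot of $C$, and then by $j$. The token graph is a function of $A$ and the answers.

Put
$$R=4k,\qquad K=\lceil(\ln n)^{1/k}\rceil,\qquad \ell=(\ln n)^{1-1/(2k)}.$$
A cluster is *large* if its size exceeds $\ell$, and *small* otherwise.

For a query at $C_0$, let $F$ be the least set of clusters that contains all clusters within distance $R$ of $C_0$ and all neighbors of each of its large members. Its members are called *free*. The *window lines* are the lines through tokens having a free slot. The *window* $T$ consists of all tokens on these lines. It is *good* if:

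- $|T|\le(\ln n)^{2R+4}$;
- $F$ has fewer than $K$ large clusters;
- at most $t$ landmarks occur in $T$.

The next lemma is the only place where $c(k-2)<1$ is used.

**Lemma B.4.** *With probability $1-O(n^{-2k})$, all clusters have size at most $\ln^2n$ and all windows are good.*

*Proof.* With probability $1-n^{-\omega(1)}$, every line has at most $\ln n$ tokens. We abandon the explorations below if this fails.

Fix a tuple and a coordinate, and condition on the tuple being sampled. Build the window around the cluster of that slot by revealing one line at a time, always through a token already found. Allow at most $M=\lfloor(\ln n)^{2R+3}\rfloor$ steps. A new token is a *repeat* if its varying coordinate is a node that has already appeared. There are only polylog candidates for repeats, each sampled with probability $c/n$. So more than $4k$ repeats occur with probability at most $n^{-4k+o(1)}$.

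Number the nodes in order of first appearance. Fix a set $I$ of at most $K$ such numbers, and identify it with the corresponding nodes as they appear. Choose a constant $w_0\ge1$ for which $a=k-2+(k+1)/w_0$ satisfies $ca<1$. Give a line $L$ the weight
$$w(L)=\sum_{u\in I:\ h_u(L)\ge1}w_0^{\,h_u(L)},$$
where $h_u(L)$ counts the fixed coordinates of $L$ equal to $u$. These weights are bounded by a constant.

Let $\Psi$ be the total weight of unrevealed lines through found tokens, plus the number of incidences between found tokens and nodes of $I$. Revealing $L$ removes $w(L)$ from $\Psi$. For a node with $h_u(L)=h\ge1$, each new token adds at most
$$(k-2)w_0^h+kw_0^{h-1}+1\le aw_0^h.$$
There is an additional $O(1)$ if the token's varying coordinate is in $I$. This happens at most $K$ times, plus once for each repeat.

Apart from these additional terms, the change in $\Psi$ is at most $w(L)(a\xi-1)$. Here $\xi$ is the number of new tokens, which is conditionally dominated by $\mathrm{Bin}(n,c/n)$. For a small constant $\lambda>0$,
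$$
\mathbb E\,e^{\lambda w(L)(a\xi-1)}\le\exp\big(c(e^{\lambda aw(L)}-1)-\lambda w(L)\big)\le1.
$$
By the maximal inequality for supermartingales, the sum of these changes ever exceeds $K\ell/2$ with probability at most $e^{-\lambda K\ell/2}$.

There are $e^{O(K\ln\ln n)}$ choices of $I$, and $K\ell\ge(\ln n)^{1+1/(2k)}$. Thus, except with probability $n^{-4k+o(1)}$, every set of at most $K$ nodes has fewer than $K\ell$ incidences throughout the exploration.

On this event, each explored cluster has size below $K\ell\le\ln^2n$. Fewer than $K$ are large, because different clusters holding the same node have disjoint sets of tokens. The construction then finishes in $O((\ln n)^{2R+2})<M$ steps.

Finally, the number of found tokens whose varying coordinate lies in a landmark is dominated by a binomial variable of mean $n^{-\delta+o(1)}$. It exceeds $t-k$ with probability at most $n^{-4k+o(1)}$. A union bound over the $kn^k$ starting slots completes the proof. ∎

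Let $\pi_e$ be the conditional probability that $Y_e=1$, given $A$, $\theta$, the earlier answers, and the nodes of all clusters outside $F$. Let $q_e\in[1/4,3/4]$ be any function of $A$ and the earlier answers. The chain rule and convexity of relative entropy give
$$
I(\theta;X(G_\theta,S))\le\mathbb E\sum_e D\big(\mathrm{Ber}(\pi_e)\,\|\,\mathrm{Ber}(q_e)\big)\le6\,\mathbb E\sum_e(\pi_e-q_e)^2. \tag{3}
$$
For a window that is not good, take $q_e=1/2$. There are at most $rkn^k$ queries, so these windows contribute $o(1)$ to (3).

#### B.3.3 Resampling a Good Window

The *shape* of a window consists of the restriction of $A$ to $T$, the free clusters, the query $(C_0,j_0)$, and the earlier answers at free clusters. Its *pinning* $\beta$ lists the nodes in the slots of $T$ that are not free. Fix $\theta$, a good shape, and a pinning that can occur with them.

For $C\in F$, let $\Lambda_C$ be the set of nodes consistent with its landmark membership and its earlier answers. By (∗), $|\Lambda_C|\ge n^{1-\delta}$. An *assignment* $\phi$ is an element of $\prod_{C\in F}\Lambda_C$. Expectations over assignments are uniform. Let $h(\phi)$ be bit $j_0$ of the row of $\phi(C_0)$. By (∗), its mean is $1/2$.

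Together with $\beta$, an assignment places the window in $V^k$. All equalities and collinearities of the shape hold automatically. Call $\phi$ *valid*, and write $v(\phi)=1$, if it creates no others. Explicitly:

- different parallel lines through tokens of $T$ must remain different;
- slots of one token that belong to different clusters must hold different nodes.

Otherwise put $v(\phi)=0$. Call $\phi$ *generic* if its values are distinct and avoid the pinned nodes. A generic assignment is valid, because every equality it creates also holds in a sample that produced this shape and pinning. A uniform assignment is generic with probability $1-o(1)$.

A window line is *moving* if it has a free cluster, and *static* otherwise. Let $\mu$ be the number of moving lines, and put $\rho=(1-p)^n=e^{-c}+o(1)$. We will use the following sparsity property.

> **(∗∗)** Each small free cluster lies on $o(\log n)$ moving lines. Only $o(\log n)$ moving lines have no small free cluster.

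The first number is at most $k\ell$. For the second, all neighbors of a large free cluster are free. So such a line has only large free clusters, and there are at most $kK^{k-1}=o(\log n)$ of these lines.

Let $U(\phi)$ be the set of tuples that lie on a moving line and on no static line. For a set $\mathcal E$ of tuples avoiding the static lines, and a function $f$ of the assignment, define
$$
Z_f(\mathcal E)=\mathbb E_\phi\big[f(\phi)\,v(\phi)\,\mathbf 1(U(\phi)\cap\mathcal E=\emptyset)\big],\qquad Z=Z_1.
$$

Samples with a marked query of this shape and pinning correspond exactly to pairs $(\phi,\mathcal E)$ with $\phi$ valid and $U(\phi)\cap\mathcal E=\emptyset$. Here $\mathcal E=S\setminus T$, and we retain the relative order of the window's tokens. The probability of such a pair is proportional to $(p/(1-p))^{|\mathcal E|}$.

It follows that $\pi_e=Z_h/Z$. It also follows that, for a constant $q$ and $f=h-q$,
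$$
\mathbb E\sum_e(\pi_e-q)^2=\frac{\mathbb E[Z_f^2/Z]}{\mathbb EZ}\cdot\mathbb E\sum_e1. \tag{4}
$$
Both sums run over the queries with the given shape and pinning. In the fraction, $\mathcal E$ is an independent sample of rate $p$ from the tuples outside the static lines, and $0/0=0$.

**Choice of the prediction.** For each good shape, fix one pinning $\beta^\circ$ that can occur with it. Using this pinning and the rows of $G_0$, where $0$ is the zero vector, define
$$
W^*(\psi)=v^*(\psi)(1-p)^{|U^*(\psi)|},\qquad q=\frac{\mathbb E[W^*h]}{\mathbb EW^*}. \tag{5}
$$
The stars indicate use of the reference pinning. This $q$ depends only on the shape.

By (∗), a permutation of the ordinary nodes carries the sets $\Lambda_C$ and the function $h$ for $G_0$ to those for $G_\theta$. So the same $q$ satisfies (5) for our fixed $\theta$, with a permuted reference pinning $\beta^*$. We use this interpretation from now on.

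Distinct lines share at most one tuple, and there are only polylog lines. So $W^*(\psi)=(1+o(1))\rho^\mu$ for every valid $\psi$. Hence $\mathbb EW^*=(1+o(1))\rho^\mu$ and $q=1/2+o(1)$. In particular, $q$ is allowed in (3).

**Lemma B.5.** *$Z\ge\rho^\mu/2$, except with probability at most $\exp(-n^{1/4})$.*

*Proof.* Assign the free clusters one at a time, large ones first, keeping the assignment generic. When $C$ is assigned, let $s$ be the number of moving lines whose position becomes determined. By (∗∗), $s=o(\log n)$, so $\rho^s=n^{-o(1)}$.

Fix the preceding values. All but polylog nodes $u\in\Lambda_C$ keep the assignment generic. For each of them, the $s$ lines miss $\mathcal E$ with probability at least $\rho^s$. This event depends only on tuples containing $u$, so these events form a read-$k$ family.

Apply the read-$k$ inequality with $\eta=n^{-1/4}$. Except with probability $\exp(-n^{1/3})$, at least $(1-n^{-1/5})\rho^s|\Lambda_C|$ nodes succeed. Take a union bound over the $e^{\mathrm{polylog}}$ partial assignments, and multiply over $C\in F$. ∎

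Let $m+1$ be the least number of distinct nodes in a token having a slot within distance $R$ of $C_0$. Then $m$ is determined by the shape, and $0\le m\le k-1$. Every line through such a token has at least $m$ distinct clusters.

**Lemma B.6.** *For $m\ge1$ and $f=h-q$,*
$$\mathbb EZ_f^2\le\rho^{2\mu}\,n^{-(1-\delta)m+o(1)},$$
*uniformly over good shapes, pinnings and $\theta$.*

*Proof.* Take three independent assignments $\phi,\phi',\psi$. The first two use $\beta$, and the third uses $\beta^*$. Expanding the square and using (5) gives
$$
\mathbb EZ_f^2\cdot\mathbb EW^*=\mathbb E\big[f(\phi')\,(h(\phi)-h(\psi))\,W\big], \tag{6}
$$
where
$$
W=v(\phi)v(\phi')v^*(\psi)\,(1-p)^{|U(\phi)\cup U(\phi')|+|U^*(\psi)|}.
$$
When all three assignments are valid, let $J$ be the number of lines of $V^k$ that are moving lines under both $\phi$ and $\phi'$. Counting intersections of distinct lines gives
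$$
W=\rho^{3\mu-J}\big(1+O(n^{-1+o(1)})\big). \tag{7}
$$

*Counting coincidences.* Regard the $3|F|$ assigned values as variables. Call a node pinned if it occurs in $\beta$ or $\beta^*$. Let $\kappa$ be $3|F|$ minus the number of distinct unpinned values taken by the variables. Revealing the variables in turn shows that, uniformly in $i$,
$$
\Pr[\kappa\ge i]\le\big(n^{-1+\delta+o(1)}\big)^i. \tag{8}
$$

Call a free cluster *dirty* if one of its three variables equals another variable or a pinned node. At most $2\kappa$ clusters are dirty. Every free cluster of a line counted by $J$ is dirty. By (∗∗), $J\le(\kappa+1)\,o(\log n)$, so
$$
W\le\rho^{3\mu}\,n^{(\kappa+1)o(1)}. \tag{9}
$$
By (8) and (9), the triples with $\kappa\ge m$ contribute at most $\rho^{3\mu}n^{-(1-\delta)m+o(1)}$ in absolute value to (6).

*An exchange.* Suppose $\kappa<m$. There are at most $2k-4$ dirty clusters. Choose the least $s\in\{1,\dots,2k-3\}$ such that none has distance $2s-1$ or $2s$ from $C_0$. Let $\mathcal B\subseteq F$ be the ball of radius $2s$ about $C_0$. Every cluster within distance two of a dirty cluster of $\mathcal B$ belongs to $\mathcal B$.

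Exchange the values of $\phi$ and $\psi$ on $\mathcal B$. This preserves $\kappa$ and the set of dirty clusters, so it is a measure-preserving involution. It fixes $f(\phi')$ and changes the sign of $h(\phi)-h(\psi)$. It remains to compare the two values of $W$.

Call a line of the shape *hot* if it has a dirty cluster in $\mathcal B$. Consider a family of lines placed by $\phi$ or $\phi'$, or a family of lines placed by $\psi$. Whether its lines coincide, and the size of their intersection, depend only on the equalities among their fixed coordinates. There are three cases.

1. *No member placed by $\phi$ or $\psi$ is hot.* Each exchanged variable that occurs in the family differs from all other variables and pinned nodes, both before and after the exchange. The equalities in the family do not change.

2. *Some member is hot, no member is placed by $\phi'$, and every member shares a cluster with that hot line.* Then all clusters of the family lie in $\mathcal B$. The exchange swaps the placements of this family under $\phi$ and $\psi$.

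3. *Otherwise.* The family contains a hot line $L$ placed by $\phi$ or $\psi$, and a line $L'$ that has no variable in common with $L$. The line $L$ has at least $m$ variables. If $L$ and $L'$ coincide, each of these equals a pinned node or a variable outside $L$, so $\kappa\ge m$. If they intersect, they agree in all but at most one fixed coordinate of $L$, so $\kappa\ge m-1$.

Since $\kappa<m$, the two lines in case 3 never coincide. The validity conditions on slots of one token behave as in case 1 or case 2. Thus the exchange preserves $v(\phi)v^*(\psi)$, and it preserves $J$ for valid triples. By (7), it changes $W$ by a factor $1+O(n^{-1+o(1)})$.

By (8) and (9), the triples with $\kappa=m-1$ therefore contribute at most
$$\rho^{3\mu}\,n^{-1-(1-\delta)(m-1)+o(1)}\le\rho^{3\mu}\,n^{-(1-\delta)m+o(1)}.$$

If $\kappa\le m-2$, every family in case 3 has empty intersection. Expand $|U(\phi)\cup U(\phi')|+|U^*(\psi)|$ by inclusion–exclusion over the window lines, subtracting the fixed sizes of the two static unions. Terms in case 1 are unchanged. Terms in case 2 are swapped between the two summands. Terms in case 3 vanish. So $W$ is preserved exactly, and these triples cancel in (6).

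Dividing by $\mathbb EW^*=(1+o(1))\rho^\mu$ proves the lemma. ∎

#### B.3.4 Proof of Theorem 3.2 and Corollary 3.3

Since $|Z_f|\le Z$, Lemma B.5 gives
$$
\mathbb EZ\ge\rho^\mu/3,\qquad \mathbb E[Z_f^2/Z]\le2\rho^{-\mu}\,\mathbb EZ_f^2+\rho^\mu e^{-n^{1/4}}.
$$
By Lemma B.6, the fraction in (4) is at most $n^{-(1-\delta)m+o(1)}$. This bound is trivial for $m=0$.

The expected number of tokens with exactly $m+1$ distinct nodes is $O(pn^{m+1})=O(n^m)$. On the event of Lemma B.4, each token is within distance $R$ of only polylog clusters, and each cluster has at most $r$ queries. So the expected number of queries with parameter $m$ is at most $n^{m+o(1)}$. Substituting in (3) gives
$$
I(\theta;X(G_\theta,S))\le o(1)+\sum_{m=0}^{k-1}n^{\delta m+o(1)}\le n^{\varepsilon/2}. \tag{10}
$$

The token graphs of independent samples are conditionally independent given $\theta$. So $n^{1-\varepsilon}$ of them carry information at most $n^{1-\varepsilon/2}$ about $\theta$. The $N=n^{1-o(1)}$ bits of $\theta$ are independent. Hence some bit $\theta_a$ has mutual information at most $n^{-\varepsilon/2+o(1)}$ with these token graphs. By Pinsker's inequality, it cannot be predicted with advantage above $n^{-\varepsilon/4+o(1)}$. Taking $\theta_a$ as the label proves Theorem 3.2.

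For Corollary 3.3, the case $c>1/(k-2)$ follows from Theorem 3.1. For $c<1/(k-2)$, the invariant determines $\theta$. By (10) and Fano's inequality, the probability of computing it on $G_\theta$ is at most $(n^{\varepsilon/2}+\ln2)/(N\ln2)=o(1)$. ∎

### B.4 Proof for Section 3.3

There are finitely many initial features, and attention takes convex combinations. So all features and logits are bounded independently of $n$, $G$ and $S$. On a line with $s$ tokens, every attention weight is therefore $\Theta(1/s)$.

For $x\in S$, let $e_x^t$ be the distance between its sampled and unsampled features after layer $t$.

First evaluate a head using the unsampled features but only the sampled keys. Given $x\in S$ and the number $s$ of tokens on its line, the other keys form a uniform subset of that line. Apply the variance bound for sampling without replacement to the numerator and denominator of the softmax. The expected error is $O(s^{-1/2})$, which averages to $O((pn)^{-1/2})$.

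Replacing the unsampled features by the sampled ones changes this head by a further
$$O\Big(e_x^t+\frac1s\sum_y e_y^t\Big),$$
where $y$ ranges over the tokens of the line. Summing over tokens and heads, and applying the MLP, gives
$$
\mathbb E\sum_{x\in S}e_x^{t+1}\le O(1)\,\mathbb E\sum_{x\in S}e_x^t+O\big(pn^k/\sqrt{pn}\big).
$$
Since $e_x^0=0$ and the depth is fixed, the final expected sum is $O(pn^k/\sqrt{pn})$.

We have $|S|\ge pn^k/2$ except with probability $O(1/(pn^k))$. Pooling the unsampled features over $S$ adds an expected error of $O((pn^k)^{-1/2})$. Together these bounds prove Proposition 3.4. ∎
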